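# How Many Alternate Distributions Are Needed to Extract Features for Universal Hypothesis Testing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mismatched universal test is built from $d$ features. Huang and Meyn proposed fitting these features to $p$ examples of the alternate distribution, and left open whether the resulting test works against alternatives outside the examples. This paper answers the question for alternatives with bounded log-likelihood ratio. The results are:

(i) After a pruning step, $p=\exp(O(\sqrt d))$ examples suffice to compete with the best $d$ features, whatever the size of the observation space.

(ii) No method succeeds with $p\le\exp(c\sqrt d/\log^3 d)$ examples, even hand-picked ones. It can happen that $d$ features retain 99% of the divergence of every alternative, while the features extracted from the examples retain at most 1% on average.

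(iii) A tempered version of the test, with the same asymptotic null distribution, needs only $O(d^4\log d)$ examples.

## I. Introduction

### A. Universal Hypothesis Testing

An i.i.d. sequence of length $n$ is observed in a finite space $\mathsf Z$, and $\Gamma^n$ denotes its empirical distribution. Under $H0$ the marginal is a known distribution $\pi^0$ with full support. Under $H1$ it is an unknown distribution $\pi$. Hoeffding's test [2] compares $D(\Gamma^n\|\pi^0)$ with a threshold $\eta$. Its error exponent is optimal, but under $H0$ the asymptotic variance of $nD(\Gamma^n\|\pi^0)$ is $(|\mathsf Z|-1)/2$.

The mismatched test [3] lowers this variance to at most $d/2$ by using a linear class $\mathcal F$ spanned by $d$ *features*. Write $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$, and let $V$ be the span of $\mathcal F$ and the constants. The test replaces $D$ by

$$
D^{\rm MM}_{\mathcal F}(\mu\|\pi^0)=\sup_{f\in\mathcal F}\big(\langle\mu,f\rangle-\log\langle\pi^0,e^f\rangle\big)=\sup_{f\in V}\big(\langle\mu,f\rangle-\langle\pi^0,e^f\rangle+1\big).\tag{1}
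$$

For large $n$ it detects $\pi$ when $\eta<D^{\rm MM}_{\mathcal F}(\pi\|\pi^0)$, and misses $\pi$ when $\eta$ is larger. Good features therefore keep this quantity close to its upper bound $D(\pi\|\pi^0)$.

### B. Feature Extraction from Examples

Given alternatives $\pi^1,\dots,\pi^p$ and weights $\gamma$, Huang and Meyn [1] choose $\mathcal F$ to maximize

$$
h_p(\mathcal F)=\frac1p\sum_{i=1}^p\gamma(\pi^i)\,D^{\rm MM}_{\mathcal F}(\pi^i\|\pi^0)\quad\text{subject to }\dim\mathcal F\le d.\tag{2}
$$

They note that the alternatives met in practice form a continuum. They hope that features fitted to a finite approximation, with $d$ much smaller than $p$, will serve for the whole continuum, and they leave this unproved [1, footnote in Section III].

The question is how large $p$ must be. The features contain $d|\mathsf Z|$ free parameters, so parameter counting is of no use on the large spaces for which the test was designed.

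The same question arises outside testing. The loss $D(\pi\|\pi^0)-D^{\rm MM}_{\mathcal F}(\pi\|\pi^0)$ is the divergence from $\pi$ to the exponential family generated by $\pi^0$ and $\mathcal F$ [3]. So we are also asking for the sample complexity of exponential family PCA [4], with multinomial likelihood and a fixed base measure.

### C. Contributions of this paper

Section II shows that the required number of examples is $\exp(d^{1/2+o(1)})$, uniformly in $|\mathsf Z|$. Equivalently, $p$ examples support about $\log^2p$ features in the worst case. Section III gives a procedure attaining the upper bound. Section IV changes the test statistic so that polynomially many examples suffice. For the modified test it also gives a guarantee for the nuclear-norm relaxation suggested in [1].

In the limit of alternatives close to $\pi^0$, problem (2) becomes ordinary PCA, which is the setting of the universal features of [5]. For PCA, $O(d)$ examples suffice in any ambient dimension [6]. The closest earlier results known to us are those of Maurer and Pontil [7], who obtain dimension-free bounds, polynomial in $d$, for general coding schemes under squared error. Norm-based bounds for low-rank models [8], [9] require a Lipschitz loss and a priori bounds on the factors. Neither is available in (2). Our lower bound shows that the polynomial behavior of these results fails here, even when all likelihood ratios lie in $[0.99,1.01]$.

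Several ingredients are borrowed. We combine covering numbers and Rademacher averages as in [7]. Pruning is related to outlier removal [13] and to sensitivity bounds [14]. Our trace inequality is a one-sided counterpart of moment comparisons such as [10], which control both tails. Its proof uses a coupling of the kind studied in information-constrained transport [11], [12]. The lower bound was suggested by the first-order transition of the mean-field Potts model [15] and by degeneracy in exponential random graph models [16]. Linearizing the tail of a loss is Huber's device [17].

## II. The Number of Examples

### A. Main Result

We abbreviate $\langle f\rangle=\langle\pi^0,f\rangle$, write $\|f\|_s$ for the norm of $L^s(\pi^0)$, and write $v=\pi/\pi^0$. For $B>1$, let

$$\mathcal P_B=\{\pi:\ 1/B\le v(z)\le B\ \text{for all } z\}.$$

The alternatives are described by a probability law $\Lambda$ on $\mathcal P_B$. For a measurable weight $\gamma:\mathcal P_B\to[0,1]$, set

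$$h_\Lambda(\mathcal F)=\int\gamma(\pi)D^{\rm MM}_{\mathcal F}(\pi\|\pi^0)\,\Lambda(d\pi),\qquad h^*_\Lambda(d)=\sup_{\dim\mathcal F\le d}h_\Lambda(\mathcal F).$$

No bound is imposed on the features. Section III associates with each class $\mathcal F$ a pruned class $\mathcal F^\flat$ of no larger dimension. Pruning uses neither $\Lambda$ nor the examples.

**Theorem II.1.** *For $B>1$ and $0<\varepsilon<1$ there are positive constants $c,C,d_0$, depending only on $B$ and $\varepsilon$, with the following properties.*

1) Upper bound. *Let $\mathsf Z,\pi^0,\Lambda,\gamma$ and $d\ge1$ be arbitrary, and let $0<\delta<1$. Draw $\pi^1,\dots,\pi^p$ independently from $\Lambda$, where*
$$p\ge e^{C\sqrt d}+C\log(1/\delta).$$
*With probability at least $1-\delta$, every class with $\dim\mathcal F\le d$ satisfies*
$$h_\Lambda(\mathcal F^\flat)\ge h_p(\mathcal F)-\varepsilon,$$
*and every $\varepsilon$-optimal solution of (2) satisfies $h_\Lambda(\mathcal F^\flat)\ge h^*_\Lambda(d)-3\varepsilon$.*

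2) Lower bound. *Let $d\ge d_0$ and $\gamma\equiv1$. There are a space $\mathsf Z$ with uniform $\pi^0$ and a number $D\ge c$ such that the following holds. Let*
$$p\le\exp\big(c\sqrt d/\log^3d\big),$$
*and take any rule that maps $p$ distributions to a class of dimension at most $d$. Then there is a law $\Lambda$ on $\{\pi\in\mathcal P_B: D(\pi\|\pi^0)=D\}$ for which:*

- *some class $\mathcal F^*$ of dimension at most $d$ has $D^{\rm MM}_{\mathcal F^*}(\pi\|\pi^0)\ge(1-\varepsilon)D$ for every $\pi$ in the support of $\Lambda$;*
- *for every choice of $p$ examples from that support, the output $\mathcal F$ of the rule has $h_\Lambda(\mathcal F)\le\varepsilon D$.*

The first inequality in part 1 holds for all classes at once. It therefore also certifies a local maximum, such as one found by the gradient algorithm of [1]. In part 2 all divergences are equal, so the failure is the same under the normalized weights $\gamma=1/D$ used in [1].

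### B. A Family with No Small Finite Approximation

The lower bound comes from a family whose subsets, up to a very large size, all misrepresent it.

**Proposition II.2.** *For $B>1$ and $0<\varepsilon<1$ there is $c_1>0$ such that the following holds for all large $d$ and all integers $d'$ with $d\le d'\le d^{3/2}/\log^5d$. There are a space $\mathsf Z$ with uniform $\pi^0$ and a finite family $\{\pi_x\}\subset\mathcal P_B$, with common divergence $D\ge c_1$, such that:*

(a) *for any $\exp\big(c_1d^{3/2}/(d'\log^3d)\big)$ or fewer members, one class of dimension at most $d$ gives $D^{\rm MM}(\pi_x\|\pi^0)\ge(1-\varepsilon)D$ for each of them;*

(b) *for every class of dimension at most $d'$, the average of $D^{\rm MM}(\pi_x\|\pi^0)$ over the whole family is at most $\varepsilon D$.*

The proof is in Appendix A. The observations there are strings, and $\pi_x$ mildly favors strings whose number of agreements with a pattern $x$ is unusual. Pairwise interactions are the natural features. However, the exponentially rare strings that agree with $x$ completely dominate $\langle e^f\rangle$. For a known list of patterns, the features can be switched off on the offending strings. This cannot be done for all patterns, because every string agrees with some pattern. Part (b) shows that no other features avoid the difficulty.

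*Proof of Theorem II.1, part 2.* Apply the proposition with $\varepsilon/3$ and $d'=d$, and let $m$ be the integer part of the bound in (a). Draw $x_1,\dots,x_m$ independently and uniformly, and let $\Lambda$ be the empirical law of $\pi_{x_1},\dots,\pi_{x_m}$. Part (a) supplies $\mathcal F^*$.

For suitable $c$ we have $p\le\sqrt m$. Fix a tuple $I\in\{1,\dots,m\}^p$ and condition on $(x_i)_{i\in I}$. This fixes the output $\mathcal F_I$ of the rule on these examples. The variables $D^{\rm MM}_{\mathcal F_I}(\pi_{x_i}\|\pi^0)/D$, $i\notin I$, are independent, lie in $[0,1]$, and have mean at most $\varepsilon/3$. By Hoeffding's inequality, their sum exceeds $2\varepsilon m/3$ with probability at most $e^{-2\varepsilon^2m/9}$.

For large $d$ we have $m^pe^{-2\varepsilon^2m/9}<1$. Some realization therefore satisfies $h_\Lambda(\mathcal F_I)\le(2\varepsilon/3+p/m)D\le\varepsilon D$ for every $I$. ∎

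The same argument with general $d'$ shows that a rule allowed $d^{3/2-\alpha}$ features, for fixed $0<\alpha\le1/2$, still needs $\exp(d^{\alpha-o(1)})$ examples.

## III. Feature Extraction via Pruning

### A. Algorithm

Throughout Sections III and IV, set

$$r=d+1,\qquad K=2B(1+B\log 2B),\qquad\theta=\varepsilon/4,\qquad\kappa=\theta/(3BK).$$

Constants $C$, and those implied by $O(\cdot)$, depend only on $B$ and $\varepsilon$. For $\log 2B\le T\le\infty$, define the convex function

$$e_T(x)=\begin{cases}e^x,&x\le T,\\ e^T(1+x-T),&x>T,\end{cases}$$

and the convex set

$$\mathcal C_T(\mathcal F)=\{f\in V:\ \langle e_T(f)+f^-\rangle\le K\},\qquad f^-=\max(-f,0).$$

This set contains $0$. Since $e_T(x)\ge\max(x,0)$, its members satisfy $\|f\|_1\le K$.

For $\Omega\subset\mathsf Z$, let $f^\Omega$ equal $f$ on $\Omega$ and the constant $\langle f\rangle$ elsewhere. This map is linear and fixes constants. Put $\mathcal F^\Omega=\{f^\Omega:f\in\mathcal F\}$. Pruning has two steps:

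1) Compute $u_1(z)=\max\{f(z):f\in V,\ \|f\|_1\le1\}$. Set $\Omega_1=\{u_1\le r/\kappa\}$ and $\mathcal F^\circ=\mathcal F^{\Omega_1}$.

2) With $T=15K\sqrt r/\kappa$, compute $u_2(z)=\max\{f(z):f\in\mathcal C_T(\mathcal F^\circ)\}$. Set $\Omega_2=\{u_2\le T\}$ and $\mathcal F^\flat=(\mathcal F^\circ)^{\Omega_2}$.

Each step solves one convex program for each $z$.

### B. Generalization Result

The exponent $\sqrt d$ comes from the following inequality, proved in Appendix B.

**Proposition III.1 (Trace inequality).** *Let $H$ be a real $\mathsf Z\times\mathsf Z$ matrix of rank at most $r$, and let $Z,Z'$ be independent with law $\pi^0$. Put $\bar H=\mathsf E H(Z,Z')$ and $L=\log\mathsf E\,e^{H(Z,Z')-\bar H}$. For every integer $m\ge1$,*

$$\mathsf E H(Z,Z)-\bar H\le\frac{6r}m+2mL.\tag{3}$$

Under a second-moment bound on $H$, a trace bound of order $\sqrt r$ follows from the Cauchy–Schwarz inequality. Under a first-moment bound the trace can be of order $r$. The objective (1) controls only the first moment of negative values, and (3) shows that the order $\sqrt r$ holds nevertheless.

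For $\pi\in\mathcal P_B$, define

$$g^T_\pi(f)=\langle vf-e_T(f)+1\rangle,\qquad G^T_{\mathcal F}(\pi)=\sup_{f\in V}g^T_\pi(f).$$

The integrand is at most $v\log v-v+1\le K$ at every point. Since $e_T(x)\le e^x$, it follows that

$$0\le D^{\rm MM}_{\mathcal F}(\pi\|\pi^0)=G^\infty_{\mathcal F}(\pi)\le G^T_{\mathcal F}(\pi)\le D(\pi\|\pi^0)\le\log B.\tag{4}$$

**Lemma III.2.** *The supremum defining $G^T_{\mathcal F}(\pi)$ is attained in $\mathcal C_T(\mathcal F)$. If $f\in\mathcal C_T(\mathcal F)$ and $\pi^0(\Omega^c)\le\kappa$, then $g^T_\pi(f^\Omega)\ge g^T_\pi(f)-\theta$.*

*Proof.* The tangent to $e_T$ at $\log2B$ gives $Bx\le e_T(x)/2+B\log2B$. Treating the two signs of $x$ separately, we obtain

$$e_T(x)-vx\ge e_T(x)/2+x^-/B-B\log2B.$$

Hence $g_\pi^T(f)\ge0=g^T_\pi(0)$ forces $f$ into the compact set $\mathcal C_T(\mathcal F)$.

On $\Omega^c$ the integrand for $f$ is at most $K$. The integrand for $f^\Omega$ is at least $-BK-K$, because $|\langle f\rangle|\le K$ and $e_T(\langle f\rangle)\le\langle e_T(f)\rangle\le K$. The loss is therefore at most $3BK\kappa=\theta$. ∎

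**Lemma III.3.** *Both $\pi^0(\Omega_1^c)$ and $\pi^0(\Omega_2^c)$ are at most $\kappa$.*

*Proof.* By Auerbach's lemma, $V$ has a basis $\{w_l\}$ with $\|w_l\|_1=1$, in which every coefficient of $f$ has absolute value at most $\|f\|_1$. Thus $u_1\le\sum_l|w_l|$, and

$$\langle u_1\rangle\le\dim V\le r.\tag{5}$$

Markov's inequality gives the first claim.

For the second, let $f_z\in\mathcal C_T(\mathcal F^\circ)$ attain $u_2(z)\ge0$. Define

$$H(z,z')=f_z(z')\min\{1,\,T/u_2(z')\},$$

with $T/0=\infty$. This matrix has rank at most $r$, its entries are at most $T$, and its diagonal is $\min(u_2,T)$. Each entry lies between $0$ and $f_z(z')$. Therefore $|\bar H|\le K$ and $e^{H}=e_T(H)\le1+e_T(f_z(z'))$, so that $L\le\log(1+K)+K\le2K$. Taking $m=\lceil\sqrt r\rceil$ in (3) gives

$$\langle\min(u_2,T)\rangle\le K+(6+8K)\sqrt r\le15K\sqrt r=\kappa T.$$

Hence $\pi^0\{u_2>T\}\le\kappa$. ∎

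The next lemma is also proved in Appendix B.

**Lemma III.4.** *Fix $T\in[\log2B,\infty)$, and let $p\ge C\big(e^{2T}r^4\log(re^T)+\log(1/\delta)\big)$. With probability at least $1-\delta$, every class with $\dim\mathcal F\le d$ satisfies*

$$\int\gamma\,G^T_{\mathcal F^\circ}\,d\Lambda\ \ge\ \frac1p\sum_{i=1}^p\gamma(\pi^i)G^T_{\mathcal F}(\pi^i)-2\theta.\tag{6}$$

*Proof of Theorem II.1, part 1.* Take $T$ as in step 2. Since $T=O(\sqrt d)$, the assumption on $p$ allows us to apply Lemma III.4 with $\delta/2$.

For $\pi\in\mathcal P_B$, let $f\in\mathcal C_T(\mathcal F^\circ)$ attain $G^T_{\mathcal F^\circ}(\pi)$. Then $f\le T$ on $\Omega_2$ and $\langle f\rangle\le K\le T$, so $f^{\Omega_2}\le T$ everywhere. Lemmas III.2 and III.3 give

$$D^{\rm MM}_{\mathcal F^\flat}(\pi\|\pi^0)\ge g^\infty_\pi(f^{\Omega_2})=g^T_\pi(f^{\Omega_2})\ge G^T_{\mathcal F^\circ}(\pi)-\theta.$$

With (6) and (4), this yields $h_\Lambda(\mathcal F^\flat)\ge h_p(\mathcal F)-3\theta$.

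Finally, apply Hoeffding's inequality to one fixed class that nearly attains $h^*_\Lambda(d)$. With probability at least $1-\delta/2$,

$$\sup_{\dim\mathcal F\le d}h_p(\mathcal F)\ge h^*_\Lambda(d)-\theta.\tag{7}$$

This gives the assertion about solutions of (2). ∎

### C. The Role of the Ratio Bound

The dependence on $B$ cannot be removed, even for fixed $d$. Let $\pi^0$ be uniform on $M^2$ points, and let $\pi_z$ be the equal mixture of $\pi^0$ and the point mass at $z$. For any $M$ of these alternatives, the indicator of the corresponding $M$ points gives each of them $D^{\rm MM}\ge\frac12\log M-\log2$.

Now fix any $d$ features, and let $H(z,\cdot)$ maximize the second expression in (1) for $\pi_z$. Then $\langle e^{H(z,\cdot)}\rangle=1$, so $L=-\bar H$. The average of $D^{\rm MM}(\pi_z\|\pi^0)$ over all $z$ equals $\frac12(\mathsf EH(Z,Z)-\bar H)-L$. By (3) with $m=1$, this is at most $3(d+1)$. Letting $M\to\infty$ in the argument of Section II-B shows that no number of examples depending on $d$ alone is sufficient.

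## IV. Tempered Universal Test

The obstruction in Proposition II.2 is the exponential weight that (1) gives to rare large values of $f$. To remove it, fix $T=\log(BK/\theta)$, which does not depend on $d$, and define

$$D^T_{\mathcal F}(\mu\|\pi^0)=\sup_{f\in V}\big(\langle\mu,\log e_T(f)\rangle-\langle\pi^0,e_T(f)\rangle+1\big).\tag{8}$$

The *tempered test* decides for $H1$ when $D^T_{\mathcal F}(\Gamma^n\|\pi^0)\ge\eta$. It keeps three properties of the mismatched test.

1) The statistic is given by a convex program in $d+1$ variables, because $e_T$ is convex and $\log e_T$ is concave.

2) Maximizing pointwise shows that $D^T_{\mathcal F}\le D$. Hence the false-alarm exponent is at least $\eta$.

3) The two statistics have the same limit law under $H0$. Indeed, for $\mu$ near $\pi^0$, the maximizer of the second expression in (1) is near $0$, and so lies below $T$. It is then a critical point of the concave objective in (8), which gives $D^T_{\mathcal F}(\mu\|\pi^0)=D^{\rm MM}_{\mathcal F}(\mu\|\pi^0)$.

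Let $h^T_\Lambda$ denote $h_\Lambda$ with $D^T$ in place of $D^{\rm MM}$. The benchmark remains $h^*_\Lambda(d)$, the value of the best mismatched test designed with full knowledge of $\Lambda$.

**Theorem IV.1.** *Draw $p$ examples independently from a law $\Lambda$ on $\mathcal P_B$. Each statement below holds with probability at least $1-\delta$.*

1) *If $p\ge C(d^4\log(d+1)+\log(1/\delta))$, then every $\varepsilon$-optimal solution $\mathcal F$ of (2) satisfies $h^T_\Lambda(\mathcal F^\circ)\ge h^*_\Lambda(d)-3\varepsilon$.*

2) *If $p\ge C(d^8\log(d+1)+\log(1/\delta))$, then a nuclear-norm relaxation yields $O(d^2)$ features with $h^T_\Lambda\ge h^*_\Lambda(d)-2\varepsilon$. The computation consists of $O(d^2)$ leading singular vector problems and $|\mathsf Z|$ linear programs.*

*Proof.* We have $x-\log e_T(x)\le\max(x-T,0)\le e^{-T}e_T(x)$. By Lemma III.2, for every class and every $\pi\in\mathcal P_B$,

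$$D^T_{\mathcal F}(\pi\|\pi^0)\ge G^T_{\mathcal F}(\pi)-BKe^{-T}=G^T_{\mathcal F}(\pi)-\theta.\tag{9}$$

Part 1 follows from (9), (6), (4) and (7).

For part 2, give $p\times|\mathsf Z|$ matrices the inner product $p^{-1}\sum_i\langle X_iY_i\rangle$, where $X_i$ is the $i$th row. Take singular values with respect to the same weights. The function

$$g(X)=p^{-1}\sum_i\gamma(\pi^i)g^T_{\pi^i}(X_i)$$

is concave, and its gradient is $e^T$-Lipschitz.

Given any $\mathcal F$ of dimension at most $d$, let $f_i\in\mathcal C_T(\mathcal F)$ attain $G^T_{\mathcal F}(\pi^i)$, and put $X_i=f_i^{\Omega_1}$. Then $g(X)\ge h_p(\mathcal F)-\theta$, and

$$\|X_i\|_2^2\le\|X_i\|_1\|X_i\|_\infty\le2K^2r/\kappa=:R.$$

Since $X$ has rank at most $r$, its nuclear norm is at most $\nu=\sqrt{rR}=O(d)$.

Maximize $g$ over the nuclear-norm ball of radius $\nu$ by the Frank–Wolfe method, started at $0$. Each step computes one leading singular pair. After $t$ steps the iterate has rank at most $t$, and its value is within $8e^T\nu^2/(t+2)$ of the maximum [18, Theorem 1]. Thus, for some $t=O(d^2)$, its row space $\widehat{\mathcal F}$ satisfies

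$$p^{-1}\sum_i\gamma(\pi^i)G^T_{\widehat{\mathcal F}}(\pi^i)\ge\sup_{\dim\mathcal F\le d}h_p(\mathcal F)-2\theta.$$

Apply step 1 of pruning and Lemma III.4 with $t$ in place of $d$. By (7) and (9), the total loss is at most $6\theta\le2\varepsilon$. ∎

## V. Conclusions

For bounded log-likelihood ratios, features fitted to finitely many alternatives do generalize after pruning, and the number of examples needed does not depend on the observation space. That number is exponential in $\sqrt d$, up to a factor $\log^3d$ in the exponent. Tempering the statistic makes it polynomial.

We have not closed the logarithmic gap, and we do not claim that the powers of $d$ in Theorem IV.1 are optimal. The case of likelihood ratios that are bounded above but may vanish also remains open.

## Appendix

The inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker, together with symmetrization and scalar contraction, are used in their standard forms [21].

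### A. Proof of the lower bound (Proposition II.2)

We choose integers $M\ge2$ and $q\ge3$, and a small $c_0>0$, in that order. They depend only on $B$ and $\varepsilon$. Put

$$N=\lfloor\sqrt d/q\rfloor,\qquad k=\Big\lfloor\frac{c_0d^{3/2}}{d'\log^3d}\Big\rfloor,\qquad\mathsf Z=\{1,\dots,q\}^N,$$

and let $\pi^0$ be uniform. Then $c_0\log^2d-1\le k\le c_0\sqrt d/\log^3d$. All limits below are as $d\to\infty$, uniformly in $d'$.

A *pattern* $x$ consists of a set $S$ of $k$ coordinates and letters $(x_i)_{i\in S}$. Define

$$\chi_i(z)=\frac{q\,\mathbb I\{z_i=x_i\}-1}{\sqrt{q-1}},\qquad s_x=\frac1{\sqrt k}\sum_{i\in S}\chi_i.$$

Under $\pi^0$ the $\chi_i$ are i.i.d. with mean $0$ and variance $1$. With $\beta=(\log B)/M^2$, let $\pi_x$ have likelihood ratio

$$v_x=a_k^{-1}\exp\{\beta\min(s_x^2,M^2)\},$$

where $a_k\in[1,B]$ normalizes. Then $\pi_x\in\mathcal P_B$, and $D=D(\pi_x\|\pi^0)$ does not depend on $x$.

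*Choice of $M$ and $q$.* Let $\zeta$ be standard normal. Let $w(s)$ be proportional to $e^{\beta\min(s^2,M^2)}$, with $\mathsf Ew(\zeta)=1$. By the central limit theorem, $D\to D_\infty=\mathsf E[w(\zeta)\log w(\zeta)]$, which does not depend on $q$.

The values of $w$ on $\{|s|\ge2\}$ exceed those on $\{|s|\le1\}$ by at least $3\beta/B$. Hence $|w-1|\ge3\beta/(2B)$ throughout one of these sets. Pinsker's inequality gives $D_\infty\ge c_BM^{-4}$, with $c_B>0$ depending only on $B$. We can therefore choose $M$, and then $q$, so that

$$\beta\le\frac18,\qquad\omega:=2\sum_{j\ge M}e^{(j+1)^2/8-j^2/4}\le\frac{\varepsilon D_\infty}2,\qquad\frac{4\sqrt B\log q}q\le\frac{\varepsilon D_\infty}4.\tag{10}$$

*Proof of part (a).* Since $|\chi_i|\le\sqrt q$, Bernstein's inequality gives

$$\pi^0\{|s_x|\ge y\}\le2e^{-y^2/4},\qquad0\le y\le\sqrt{k/q}.\tag{11}$$

Take a list of at most $e^{k/(8q)}$ patterns. Let $\Omega$ be the set on which $|s_x|\le\sqrt{k/q}$ for every $x$ in the list. By (11), $\pi^0(\Omega^c)\le2e^{-k/(8q)}\to0$.

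Let $\mathcal F^*$ consist of the products $Q\,\mathbb I_\Omega$, where $Q$ is a sum of functions of at most two coordinates each. Its dimension is at most $(Nq)^2\le d$. For $x$ in the list, take $f=\beta s_x^2\,\mathbb I_\Omega\in\mathcal F^*$. Then

$$\langle v_xf\rangle\ge\langle v_x\,\beta\min(s_x^2,M^2)\rangle-B\log B\cdot\pi^0(\Omega^c)=D+\log a_k-o(1).$$

Splitting the range $M<|s_x|\le\sqrt{k/q}$ into unit intervals and using (11), we also get $\langle e^f\rangle\le a_k+\omega$. Since $a_k\ge1$, it follows that

$$D^{\rm MM}_{\mathcal F^*}(\pi_x\|\pi^0)\ge D-\omega-o(1)\ge(1-\varepsilon)D.$$

This proves (a) for sufficiently small $c_1$. ∎

For part (b) we use the orthogonal (Efron–Stein) decomposition $f=\sum_Uf_U$ over sets $U$ of coordinates. Here $f_U(y)$ is the mean over $z$ of $f(z)\prod_{i\in U}(q\,\mathbb I\{z_i=y_i\}-1)$. The component of degree $j$ is $f^{=j}=\sum_{|U|=j}f_U$.

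The general hypercontractivity theorem [19, Ch. 10] states that, for $t>2$ and $0\le\varrho\le(t-1)^{-1/2}q^{-(1/2-1/t)}$,

$$\sum_j\varrho^{2j}\|f^{=j}\|_2^2\le\|f\|_{t/(t-1)}^2.$$

Taking $\varrho=(qt)^{-1/2}$ gives

$$\|f^{=j}\|_2\le(qt)^{j/2}\,\|f\|_1^{1-1/t}\,\|f\|_\infty^{1/t}.\tag{12}$$

For $0\le j\le k$, put

$$P^x_j=\binom kj^{-1/2}\sum_{U\subset S,\ |U|=j}\ \prod_{i\in U}\chi_i.$$

The function $P_j^x$ has pure degree $j$. Together these functions form an orthonormal basis for the functions of $s_x$. Let $\mathsf E_x$ denote the average over all patterns.

**Lemma A.1.** *Let $\Pi$ be the orthogonal projection onto a space of functions of dimension at most $r$. Then $\mathsf E_x\|\Pi P^x_j\|_2^2\le r/\Delta_j$, where $\Delta_j=\binom Nj(q-1)^j$.*

*Proof.* For any $f$,

$$\langle fP^x_j\rangle=\binom kj^{-1/2}(q-1)^{-j/2}\sum_{U\subset S,\ |U|=j}f_U(x).$$

Given $S$, the summands are orthogonal as functions of the letters of $x$. Each $U$ of size $j$ lies in $S$ with probability $\binom kj/\binom Nj$. Hence $\mathsf E_x\langle fP_j^x\rangle^2=\|f^{=j}\|_2^2/\Delta_j$. Sum this over an orthonormal basis of the range of $\Pi$. ∎

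Let $\rho_x=q^k\,\mathbb I\{z_i=x_i\text{ for all }i\in S\}$. This is the likelihood ratio of $\pi^0$ conditioned on complete agreement with $x$. Expanding a product gives

$$\rho_x=\prod_{i\in S}\big(1+\sqrt{q-1}\,\chi_i\big)=\sum_{j=0}^k\hat\rho_jP^x_j,\qquad\hat\rho_j=\binom kj^{1/2}(q-1)^{j/2}.$$

The next lemma shows that $\pi_x$ nearly agrees, up to degree two, with a slight contamination of $\pi^0$ by this conditional distribution.

**Lemma A.2.** *For large $k$,*

$$v_x-1=\lambda(\rho_x-1)+\sum_{j=1}^k\alpha_jP^x_j,$$

*where the coefficients do not depend on $x$ and satisfy*

$$0\le\lambda\le\frac{4\sqrt B}{kq},\qquad\alpha_1=O(k^{-1/2}),\qquad\alpha_2=0,\qquad|\alpha_j|\le\frac{3\sqrt B\,\hat\rho_j}k\quad(j\ge3).$$

*Proof.* Put $\hat v_j=\langle v_xP_j^x\rangle$, so that $|\hat v_j|\le\|v_x\|_2\le\sqrt B$. Take $\lambda=\hat v_2/\hat\rho_2$ and $\alpha_j=\hat v_j-\lambda\hat\rho_j$.

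We have $P_2^x=(ks_x^2-\sum_i\chi_i^2)/\sqrt{2k(k-1)}$. The fourth moments of $s_x$ are bounded, and $k^{-1}\sum_i\chi_i^2\to1$ in $L^2$. Therefore $\hat v_2\to\mathsf E[w(\zeta)(\zeta^2-1)]/\sqrt2$. This limit is positive, because $w$ is a nonconstant nondecreasing function of $\zeta^2$. Together with $\hat\rho_2\ge kq/4$, this gives the bounds on $\lambda$.

For Lipschitz $F$, the Berry–Esseen theorem in Wasserstein distance [20, Ch. 3] bounds $|\langle F(s_x)\rangle-\mathsf EF(\zeta)|$ by an absolute constant times $\mathrm{Lip}(F)\langle|\chi_i|^3\rangle/\sqrt k$. Applying it to the odd function $F(s)=sw(s)$ gives $\hat v_1=O(k^{-1/2})$. Also $\lambda\hat\rho_1=O(k^{-1/2})$.

Finally, for large $k$ and $3\le j\le k$ we have $\hat\rho_j^2\ge\min\{\binom k3,2^{k/2}\}\ge k^2$. Hence $|\alpha_j|\le\sqrt B+\lambda\hat\rho_j\le3\sqrt B\hat\rho_j/k$. ∎

*Proof of part (b).* Let $\dim\mathcal F\le d'$, and in this proof put $r=d'+1$. By Lemma III.2 there are maximizers $f_x\in\mathcal C_\infty(\mathcal F)$ for the $\pi_x$. Thus $\|f_x\|_1\le K$ and $\langle e^{f_x}\rangle\le K$.

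Let $\Omega=\{u_1\le r^2\}$ and $\bar f_x=f_x\mathbb I_\Omega$. By (5), $\pi^0(\Omega^c)\le1/r$. Also $\|\bar f_x\|_1\le K$ and $\|\bar f_x\|_\infty\le Kr^2$. The integrand $v_xf_x-e^{f_x}+1$ is at most $K$ on $\Omega^c$, and at most $(v_x-1)f_x$ on $\Omega$. Lemma A.2 therefore gives

$$D^{\rm MM}_{\mathcal F}(\pi_x\|\pi^0)\le\frac Kr+\lambda\langle(\rho_x-1)\bar f_x\rangle+\sum_{j\ge1}\alpha_j\langle\bar f_xP^x_j\rangle.\tag{13}$$

By Jensen's inequality,

$$\langle\rho_x\bar f_x\rangle\le\log\langle\rho_xe^{\bar f_x}\rangle\le k\log q+\log(1+K).$$

So the second term of (13) is at most $4\sqrt B(\log q)/q+o(1)$. By (10), this is at most $\varepsilon D_\infty/4+o(1)$.

For the sum, use (12) with $t=2\log r$. It gives $\|\bar f_x^{=j}\|_2\le eK(qt)^{j/2}$. The term $j=1$ is then $O(\sqrt{t/k})=o(1)$, and the term $j=2$ vanishes.

For $j\ge3$, all the functions $\bar f_x^{=j}$ belong to the space $\{(f\mathbb I_\Omega)^{=j}:f\in V\}$. This space has dimension at most $r$ and does not depend on $x$. Lemma A.1 and the Cauchy–Schwarz inequality give

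$$\mathsf E_x|\langle\bar f_xP^x_j\rangle|\le eK(qt)^{j/2}\sqrt{r/\Delta_j}.$$

Now $\hat\rho_j^2/\Delta_j\le(k/N)^j$, and $qtk/N\le1/4$ for large $d$. The terms with $j\ge3$ therefore contribute, on average, at most

$$\frac{3eK\sqrt{Br}}k\sum_{j\ge3}\Big(\frac{qtk}N\Big)^{j/2}\le6eK\sqrt B\,\Big(rk\Big(\frac{qt}N\Big)^3\Big)^{1/2}\le192\,eK\sqrt B\,q^3\sqrt{c_0}.$$

The last step uses $r\le2d'$, $t\le4\log d$ and $N\ge\sqrt d/(2q)$. Choose $c_0$ to make this bound at most $\varepsilon D_\infty/4$. The average of (13) is then at most $\varepsilon D_\infty/2+o(1)\le\varepsilon D$. ∎

### B. Proof of the upper bound (Proposition III.1 and Lemma III.4)

We first construct a coupling that keeps half of a correlation and has small mutual information.

**Lemma B.1.** *Let $\xi$ take finitely many values. Let $A(\xi),W(\xi)\in\mathbb R^r$, with $\mathsf EW(\xi)=0$. There is a pair $(\xi',\xi'')$, each distributed as $\xi$, such that*

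$$I(\xi';\xi'')\le3r,\qquad\mathsf E[A(\xi')\cdot W(\xi'')]\ge\tfrac12\,\mathsf E[A(\xi)\cdot W(\xi)].$$

*Proof.* Among pairs with both marginals equal to the law of $\xi$, choose $(\xi_1,\xi_2)$ to maximize $S=\mathsf E[A(\xi_1)\cdot W(\xi_2)]$. Then $S\ge0$, and it suffices to achieve $S/2$. If $S=0$, an independent pair does so. Assume $S>0$, and write $A=A(\xi_1)$ and $W=W(\xi_2)$. By projecting $A$ and decreasing $r$, we may assume that the values of $W$ span $\mathbb R^r$.

Linear programming duality gives a function $\psi$ on the values of $W$ such that

$$\varphi(a)=\max_y\,(a\cdot y-\psi(y))\quad\text{satisfies}\quad\mathsf E\varphi(A)+\mathsf E\psi(W)=S.$$

The function $\varphi$ is convex. It grows linearly at infinity, because $W$ is centered and spanning. Shift $\psi$ by a constant so that $\min\varphi=\varphi(a_0)=0$. Averaging $a_0\cdot W-\psi(W)\le0$ shows that $\mathsf E\psi(W)\ge0$. Hence $\mathsf E\varphi(A)$ and $\mathsf E\psi(W)$ both lie in $[0,S]$.

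Let $\mathcal Z(\lambda)=\int e^{-\lambda\varphi}$. By convexity, $\lambda\varphi(a_0+a/\lambda)$ is nonincreasing in $\lambda$. Thus $\lambda^r\mathcal Z(\lambda)$ is nondecreasing, which means that $-\mathcal Z'/\mathcal Z\le r/\lambda$. Take $\lambda=r/S$, and let $U$ be independent of $(\xi_1,\xi_2)$ with density $e^{-\lambda\varphi}/\mathcal Z(\lambda)$. Then $\mathsf E\varphi(U)\le S$.

Put $Y=(4A+U)/5$, so that $\mathsf E\varphi(Y)\le S$. By Gibbs' inequality, the differential entropy of $Y$ is at most $\log\mathcal Z(\lambda)+\lambda\,\mathsf E\varphi(Y)\le\log\mathcal Z(\lambda)+r$. The differential entropy of $U/5$ is at least $\log\mathcal Z(\lambda)-r\log5$. Therefore

$$I(\xi_1,\xi_2;Y)\le r(1+\log5)\le3r.$$

Given $Y$, draw $(\xi',U')$ from the conditional law of $(\xi_1,U)$, conditionally independently of everything else. Set $\xi''=\xi_2$. Data processing gives $I(\xi';\xi'')\le3r$.

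Finally, $4A(\xi')+U'=4A+U$. We have $\mathsf E[U\cdot W]=0$, and $\mathsf E[U'\cdot W]\le\mathsf E\varphi(U')+\mathsf E\psi(W)\le2S$. Hence $\mathsf E[A(\xi')\cdot W]\ge S-2S/4=S/2$. ∎

*Proof of Proposition III.1.* Factor $H(z,z')=a(z)\cdot b(z')$ in $\mathbb R^r$, and let $\tau$ be the left side of (3). Let $\xi=(Z_1,\dots,Z_m)$ be i.i.d. with law $\pi^0$, and set

$$A=\sum_ja(Z_j),\qquad W=\sum_l\big(b(Z_l)-\langle b\rangle\big).$$

Then $\mathsf E[A\cdot W]=m\tau$. Lemma B.1 supplies two i.i.d. samples $\xi'$ and $\xi''$ with $I(\xi';\xi'')\le3r$ and

$$\frac{m\tau}2\le\sum_{j,l}\big(\mathsf EH(Z'_j,Z''_l)-\bar H\big).$$

By the variational formula for divergence, each summand is at most $I(Z'_j;Z''_l)+L$. The coordinates within each sample are independent, so

$$\sum_{j,l}I(Z'_j;Z''_l)\le\sum_jI(Z'_j;\xi'')\le I(\xi';\xi'')\le3r.$$

Thus $m\tau/2\le3r+m^2L$, which is (3). ∎

*Proof of Lemma III.4.* Let $R=2K^2r/\kappa=O(r)$. Let $\mathcal B$ be the set of maps $b:\mathsf Z\to\mathbb R^r$ with $\|b_l\|_\infty\le R$ and $\|b_l\|_2^2\le R$ for every $l$. Define

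$$J_b(\pi)=\max_{a\in[-1,1]^r}g^T_\pi(a\cdot b)\in[0,\log B].$$

Given $\mathcal F$, take the Auerbach basis $\{w_l\}$ of $V$. Put $b_l=Kw_l^{\Omega_1}$, padding with zeros if $\dim V<r$. Then $\|b_l\|_\infty\le Kr/\kappa$ and $\|b_l\|_1\le2K$, so $b\in\mathcal B$. Every $f\in\mathcal C_T(\mathcal F)$ has $f^{\Omega_1}=a\cdot b$ for some $a\in[-1,1]^r$. Lemmas III.2 and III.3 give

$$G^T_{\mathcal F}-\theta\le J_b\le G^T_{\mathcal F^\circ}\quad\text{on }\mathcal P_B.$$

It remains to show that the empirical mean of $\gamma J_b$ exceeds its $\Lambda$-mean by at most $\theta$, uniformly over $\mathcal B$.

For a bounded function $\Phi$ on $[-1,1]^r$, let $\Phi^*(y)$ be $\sup_a(a\cdot y-\Phi(a))$, truncated to $[0,\log B]$. This function is $\sqrt r$-Lipschitz in the Euclidean norm. With $\Phi_b(a)=\langle e_T(a\cdot b)\rangle-1$, we have $J_b(\pi)=\Phi_b^*(\langle vb\rangle)$.

We first cover the functions $\Phi_b$. Draw $z_1,\dots,z_t$ independently from $\pi^0$. The function $e_T-1$ vanishes at $0$ and is $e^T$-Lipschitz, so symmetrization and contraction give

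$$\mathsf E\sup_a\Big|\frac1t\sum_je_T(a\cdot b(z_j))-1-\Phi_b(a)\Big|\le4e^Tr\sqrt{R/t}.$$

For some $t=O(e^{2T}r^3)$ there is therefore a sample with error at most $\theta/8$. Rounding the coordinates of the vectors $b(z_j)$ to a grid of mesh $\theta/(8re^T)$ adds at most $\theta/8$. Consequently every $\Phi_b$ is uniformly within $\theta/4$ of a member of a fixed finite set $\mathcal N$, with

$$\log|\mathcal N|=O\big(tr\log(re^T)\big)=O\big(e^{2T}r^4\log(re^T)\big).$$

Now fix $\Phi\in\mathcal N$. Maurer's vector contraction inequality [8] states that, for $\ell$-Lipschitz functions $F_i$ on $\mathbb R^r$ and independent random signs,

$$\mathsf E\sup_b\sum_i\sigma_iF_i(y_i(b))\le\sqrt2\,\ell\;\mathsf E\sup_b\sum_{i,l}\sigma_{il}\,y_{il}(b).$$

Take $F_i=\gamma(\pi^i)\Phi^*$ and $y_i(b)=\langle v_ib\rangle$, where $v_i=\pi^i/\pi^0$. Since $\|v_i\|_2^2\le B$, the right side is at most

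$$\sqrt{2rR}\,\sum_l\mathsf E\Big\|\sum_i\sigma_{il}v_i\Big\|_2\le r\sqrt{2rRBp}=O(r^2\sqrt p).$$

Apply symmetrization, McDiarmid's inequality and a union bound over $\mathcal N$. With probability at least $1-\delta$, for all $\Phi\in\mathcal N$ and $b\in\mathcal B$, the empirical mean of $\gamma\,\Phi^*(\langle vb\rangle)$ exceeds its $\Lambda$-mean by at most

$$O\Big(\frac{r^2}{\sqrt p}\Big)+\log B\,\sqrt{\frac{\log(|\mathcal N|/\delta)}{2p}}.$$

Under the assumption on $p$ this is at most $\theta/2$. Replacing $\Phi_b$ by its approximation in the two means costs a further $\theta/2$. ∎
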